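\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[subsection]{Definition}
\newtheorem{remark}[subsection]{Remark}
\newtheorem{conj}[subsection]{Conjecture}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\HH}{\mathcal H^1}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\crd}{crd}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title[Quantization on rectifiable and Weil--Petersson curves]{Quantization for uniform distributions on rectifiable, Weil--Petersson, and piecewise smooth curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the uniform distribution on a closed rectifiable Jordan curve of length $L$ in $\R^d$, the $n$th quantization error $V_n$ is known to satisfy $n^2V_n\to L^2/12$. We ask how fast. First, we bound the deficit $\delta_n=1-12n^2V_n/L^2$ from above and below, for every such curve and every $n$, by tails of Jones's traveling salesman sum cut at scales comparable to $L/n$. All constants depend only on $d$. It follows that $\sum\delta_n$ converges exactly when the curve has finite M\"obius energy, which in the plane means that it is a Weil--Petersson curve. Then, for piecewise $C^2$ Jordan curves without cusps, we prove that $V_n=L^2/(12(n+c)^2)+O(n^{-4})$, where $c$ is the sum over the corners of an explicit function of the angle. Finally, we show that $n^2\delta_n$ tends to $L/30$ times the integral of the squared curvature if the arc length parametrization is in $W^{2,2}$, and to infinity otherwise.
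\end{abstract}

\maketitle

\section{Introduction}

In quantization one replaces a probability distribution by $n$ points, chosen so that the mean squared distance to the nearest point takes its least value $V_n$ (see \cite{GL, GN}). For the uniform distribution on a rectifiable curve of length $L$, Graf and Luschgy proved that $n^2V_n\to L^2/12$ (see \cite[Theorem~13.12]{GL}), and Ayd\i n has extended this limit theorem to rectifiable measures (see \cite{A}). These theorems give no rate. Finer information is available for particular curves: the circle (see \cite{RR}), the regular hexagon and an ellipse (see \cite{PRRSS}), and the other regular polygons (see \cite{HMRT}). The limit sees only the length, so the shape of the curve has to be sought in the \emph{deficit}
\[\delta_n:=1-\frac{12n^2V_n}{L^2}.\]
The formulas of Pena et al.\ \cite{PRRSS} already show two different behaviors. For their hexagon $\delta_n$ has order $1/n$, and $\sum\delta_n$ just fails to converge, whereas for the circle $\delta_n$ has order $1/n^2$. This suggests the question studied here: what feature of a curve determines the size of $\delta_n$, and for which curves is the total deficit $\sum\delta_n$ finite?

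Section~\ref{sec3} answers this question for all closed rectifiable Jordan curves $\Gamma\subset\R^d$. Normalize the length to be one, and let $\beta_\Gamma(q)$ be Jones's measure of the deviation of $\Gamma$ from a line near a dyadic cube $q$ of side $\ell(q)$. Theorem~\ref{main} says that, for every $n$,
\[C^{-1}\sum_{\ell(q)\le 1/(Cn)}\beta_\Gamma(q)^2\ell(q)\ \le\ \delta_n\ \le\ C\sum_{\ell(q)\le 6/n}\beta_\Gamma(q)^2\ell(q),\]
where $C$ depends only on $d$. In Theorem~\ref{wp} we deduce that $\sum_n\delta_n$ is comparable to $\sum_q\beta_\Gamma(q)^2$. By a theorem of Bishop \cite{B2}, the plane curves of finite total deficit are therefore exactly the Weil--Petersson curves of Teichm\"uller theory (see \cite{TT}). Section~\ref{sec4} treats piecewise $C^2$ curves without cusps. Theorem~\ref{corner} gives the exact contribution of a corner of any angle to $V_n$. The formulas in \cite{HMRT, PRRSS} concern regular polygons with $n$ a multiple of the number of sides, and they take one quantizer at each corner by an appeal to symmetry. We assume nothing about the optimal sets, and for sharp corners the answer involves several quantizers shared between the two sides. Section~\ref{sec5} covers the ellipse: Theorem~\ref{smooth} finds $\lim n^2\delta_n$ for every closed rectifiable Jordan curve, and shows that it is finite exactly when the curvature is square integrable.

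Finally, we mention the closest earlier result and the ideas we borrow. Bishop \cite{B1, B2} characterized Weil--Petersson curves by the rate at which the lengths of inscribed polygons converge, and his criterion suggested Theorem~\ref{wp}. It includes the chord-arc condition as a separate hypothesis. No such hypothesis occurs here, because $V_n$ detects distant parts of a curve that pass close to each other (Lemma~\ref{merge}). Section~\ref{sec3} relies on the traveling salesman theorems of Jones \cite{J}, Okikiolu \cite{O}, and Bishop \cite{B1}. The Fourier computation in Lemma~\ref{fourier} is of the kind used by L\"uk\H{o} \cite{L} for mean chord lengths. Putting a price on each point, as in Lemma~\ref{dual}, is a standard device in facility location (see \cite{JV}).

\section{Preliminaries}

Let $d\ge2$. The $n$th \emph{quantization error} of a compactly supported Borel probability measure $P$ on $\R^d$ is
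\[V_n:=\inf\Big\{\int\min_{a\in\alpha}\|x-a\|^2\,dP(x):\alpha\subset\R^d,\ 1\le\card(\alpha)\le n\Big\}.\]
A minimizer is called an \emph{optimal set of $n$-means}. One exists, and it has exactly $n$ points if the support of $P$ is infinite (see \cite{GL}).

Throughout, $\Gamma\subset\R^d$ is a closed rectifiable Jordan curve, and $P$ is the normalized restriction of the length measure $\HH$ to $\Gamma$. The deficit $\delta_n$ is invariant under similarities, so $\Gamma$ has length one unless a length $L$ is displayed. Let $\gamma:\T=\R/\mathbb Z\to\Gamma$ be an arc length parametrization. We write $\rho(s,t)$ for the distance in $\T$, and $\chi(s,t):=\|\gamma(s)-\gamma(t)\|\le\rho(s,t)$. The Lebesgue measure of $X\subset\T$ is $|X|$, the closed ball of center $a$ and radius $u$ is $B(a,u)$, and $\sinc x:=(\sin x)/x$. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, unless we say otherwise.

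For a dyadic cube $q\subset\R^d$ of side $\ell(q)$, let $3q$ and $5q$ be the concentric closed cubes of sides $3\ell(q)$ and $5\ell(q)$. For $E\subset\R^d$ put
\[\beta_E(q):=\inf_{\text{lines }l}\ \sup_{x\in E\cap3q}\frac{\dist(x,l)}{\diam(3q)},\qquad J(E):=\sum_q\beta_E(q)^2\ell(q),\]
with $\beta_E(q)=0$ if $E\cap3q=\emptyset$. Both quantities increase with $E$. The tail of $J(\Gamma)$ is denoted by
\[S(r):=\sum_{\ell(q)\le r}\beta_\Gamma(q)^2\ell(q).\]
We use the following known results. They are collected in \cite[Section~1]{K}, except for the last sentence of (T4), which is from \cite{B2}.

\begin{itemize}
\item[(T1)] If $E$ is compact and connected, then $J(E)\lesssim\HH(E)$ (see \cite{J, O}).
\item[(T2)] For each $\varepsilon>0$, a bounded set $E$ with $J(E)<\infty$ lies in a connected set of length at most $(1+\varepsilon)\diam E+C(\varepsilon,d)J(E)$ (see \cite{J} and \cite[Remark~1.8]{K}).
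\item[(T3)] If $\sigma$ is a rectifiable Jordan arc whose endpoints are at distance $\crd(\sigma)$, then $J(\sigma)\asymp\HH(\sigma)-\crd(\sigma)$ (see \cite[Theorem~1.2]{B1}).
\item[(T4)] The sum $\sum_q\beta_\Gamma(q)^2$ is finite if and only if the \emph{M\"obius energy} $\iint_{\T^2}(\chi^{-2}-\rho^{-2})$ is finite (see \cite{B1, B2}). For $d=2$ this holds if and only if $\Gamma$ is a \emph{Weil--Petersson curve}, that is, a quasicircle whose interior has a Riemann map $f$ with $f''/f'$ square integrable on the unit disc.
\end{itemize}

We also need a way of rounding. Let $x_0$ be a positive integer, and let $x_1,\dots,x_m\ge x_0$ be real numbers whose sum $N$ is an integer. We can round each $x_i$ up or down to an integer $n_i\ge x_0$ so that $\sum n_i=N$. The numbers $e_i=x_i-n_i$ have sum zero and $|e_i|<1$, and hence
\begin{equation}\label{round}
\sum_{i=1}^m\frac{x_i^3}{n_i^2}=\sum_{i=1}^m\Big(n_i+3e_i+\frac{3e_i^2}{n_i}+\frac{e_i^3}{n_i^2}\Big)\le N+\frac{4m}{x_0}.
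\end{equation}

\section{Quantization for a uniform distribution on a rectifiable curve}\label{sec3}

A curve can be cheaper to quantize than a segment for two reasons: it bends, and it comes back close to itself. The first lemma measures the effect of bending. Let $w_k:=\|\widehat{\gamma'}(k)\|^2$ be the squared norm of the $k$th Fourier coefficient of $\gamma'$. Then $w_0=0$ and $\sum_{k\in\mathbb Z}w_k=1$.

\begin{lemma}\label{fourier}
Let $\varphi(x):=1-3(1-\sinc^2x)/x^2$. For every $n\ge1$,
\[\delta_n\ \ge\ \sum_{k\ne0}w_k\,\varphi\Big(\frac{\pi k}n\Big)\ \asymp\ \sum_{k\ne0}w_k\min\Big\{1,\frac{k^2}{n^2}\Big\}\ \ge\ \frac1{n^2}.\]
\end{lemma}

\begin{proof}
Let $g(\tau)$ be the mean of $\gamma$ over $[\tau,\tau+1/n]$. Cut $\T$ into $n$ equal arcs starting from $\tau$, and assign each arc to its mean. Averaging the distortion error over $\tau\in\T$ and using Parseval's identity, we obtain
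\[V_n\le\int_\T\|\gamma\|^2-\int_\T\|g\|^2=\sum_{k\ne0}\frac{w_k}{4\pi^2k^2}\Big(1-\sinc^2\frac{\pi k}n\Big).\]
This is the first inequality. Direct integration gives
\[\varphi(x)=12\int_0^1(1-v)v^2\big(1-\sinc^2(xv)\big)\,dv.\]
So $\varphi(x)>0$ for $x\ne0$, $\varphi(x)\sim2x^2/15$ as $x\to0$, and $\varphi(x)\to1$ as $|x|\to\infty$. Hence $\varphi(x)\asymp\min\{1,x^2\}$, and the rest follows.
\end{proof}

The next lemma measures the second effect. Given $n$, call a pair $(s,t)\in\T^2$ a \emph{shortcut} if $\rho(s,t)\ge100/n$ and $\chi(s,t)\le1/(100n)$.

\begin{lemma}\label{merge}
Suppose that there are $p\ge1$ shortcuts $(s_i,t_i)$ whose $2p$ endpoints are at mutual distances at least $100/n$ in $\T$. Then $\delta_n\ge p/(2n)$.
\end{lemma}

\begin{proof}
Put $N=n+p$ and $\eta=1/N$. Since $200p\le n$, we have $N\le2n$. The endpoints cut $\T$ into $2p$ arcs of lengths $x_j\eta$, where $x_j\ge100$ and $\sum x_j=N$. Round $x_j$ to $n_j$ as in \eqref{round}, and divide the $j$th arc into $n_j$ equal pieces. This gives $N$ division points, among them all the $s_i$ and $t_i$. Assign each parameter to the image under $\gamma$ of the nearest division point. As $\gamma$ is $1$-Lipschitz, the distortion error is at most
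\[\frac{\eta^3}{12}\sum_j\frac{x_j^3}{n_j^2}\le\frac{\eta^3}{12}\Big(N+\frac{8p}{100}\Big).\]
Now delete each $\gamma(t_i)$, and assign its parameters to $\gamma(s_i)$. These parameters lie within $\eta$ of $t_i$, and $\chi(s_i,t_i)\le\eta/50$. So each deletion raises the above bound by at most
\[2\int_0^\eta\Big(\big(u+\frac\eta{50}\big)^2-u^2\Big)du\le\frac{\eta^3}{24}.\]
There remain $n$ points, and therefore $V_n\le\eta^3(N+p)/12$. With $y=p/N\ge p/(2n)$, this reads $1-\delta_n\le(1-y)^2(1+y)\le1-y$.
\end{proof}

Together, the two effects account for all small cubes.

\begin{prop}\label{lower}
For every $n\ge1$, we have $S\big(1/(500\sqrt d\,n)\big)\lesssim\delta_n$.
\end{prop}

\begin{proof}
If $n<1000$, then $J(\Gamma)\lesssim1\lesssim\delta_n$ by (T1) and Lemma~\ref{fourier}. So let $n\ge1000$, and let $r$ be the largest power of $2$ not exceeding $1/(500\sqrt d\,n)$. For a dyadic cube $R$ of side $r$ with $3R\cap\Gamma\neq\emptyset$, put
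\[S_R:=\sum_{q\subset R}\beta_\Gamma(q)^2\ell(q).\]
This number depends only on $\Gamma\cap3R$, and we have to bound $\sum_RS_R$. Call $R$ \emph{good} if any two points of $\gamma^{-1}(3R)$ are at distance less than $100/n$, and \emph{bad} otherwise.

Case~1. The good cubes.

Put $u=300/n$, and let $\sigma_\tau=\gamma([\tau,\tau+u])$, which is a Jordan arc. If $R$ is good, then $\gamma^{-1}(3R)$ lies in an interval of length $200/n$. Hence there is an interval $I_R$ of length $u/3$ such that $\Gamma\cap3R=\sigma_\tau\cap3R$ for all $\tau\in I_R$. By (T3), for each $\tau$,
\[\sum_{R\text{ good},\ \tau\in I_R}S_R\le J(\sigma_\tau)\lesssim u-\chi(\tau,\tau+u)\le\frac{u^2-\chi(\tau,\tau+u)^2}u.\]
Integrate over $\tau$ and divide by $u$. By Parseval's identity and Lemma~\ref{fourier},
\[\sum_{R\text{ good}}S_R\lesssim\sum_kw_k\big(1-\sinc^2(\pi ku)\big)\lesssim\sum_kw_k\min\Big\{1,\frac{k^2}{n^2}\Big\}\lesssim\delta_n.\]

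Case~2. The bad cubes.

We first show that $S_R\lesssim P(5R)$. A component of $\Gamma\cap5R$ that meets $3R$ either reaches the boundary of $5R$ or equals $\Gamma$, and so has length at least $r$. There are thus at most $P(5R)/r$ such components. Join each of them to the center of $R$ by a segment of length at most $2\sqrt d\,r$. We get a compact connected set of length $\lesssim P(5R)$ containing $\Gamma\cap3R$, and (T1) gives the claim.

Next, take a family of shortcuts as in Lemma~\ref{merge} with $p\ge0$ as large as possible. Let $U\subset\T$ be the set of points at distance less than $100/n$ from one of the $2p$ endpoints. Then $|U|\le400p/n$, and by maximality every shortcut has an endpoint in $U$. Since $\diam(5R)\le1/(100n)$, any two points of $\gamma^{-1}(5R)$ at distance at least $100/n$ form a shortcut. This has two consequences. First, $3R$ meets $\gamma(U)$ whenever $R$ is bad. As $\gamma(U)$ is covered by $2p$ balls of radius $100/n\asymp r$, the number of bad cubes is $\lesssim p$. Second, $\gamma^{-1}(5R)\setminus U$ has diameter at most $100/n$, so that
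\[P(5R)\le\frac{200}n+|U\cap\gamma^{-1}(5R)|.\]
The cubes $5R$ have bounded overlap. Therefore, by Lemma~\ref{merge},
\[\sum_{R\text{ bad}}S_R\lesssim\frac pn+|U|\lesssim\frac pn\lesssim\delta_n.\]
Adding the two cases proves the proposition.
\end{proof}

To bound $\delta_n$ from above we must control an arbitrary set of $n$ points. Given $h>0$ and a finite ordered set $\alpha\subset\R^d$, assign each point of $\R^d$ to the first of its nearest points in $\alpha$. The \emph{truncated cell} $A_a$ of $a\in\alpha$ consists of the points of $B(a,h/2)$ assigned to $a$. The truncated cells are disjoint and convex.

\begin{lemma}\label{dual}
Let $\alpha$ be an optimal set of $n$-means, let $h=1/n$, and put
\[G_a:=\int_{A_a}\Big(\frac{h^2}4-\|x-a\|^2\Big)dP(x),\qquad\alpha^+:=\Big\{a\in\alpha:G_a>\frac{h^3}6\Big\}.\]
Then:

$(i)$ $\delta_n\le12n^2\sum_{a\in\alpha^+}(G_a-h^3/6)$;

$(ii)$ $P(A_a)>2h/3$ for all $a\in\alpha^+$;

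$(iii)$ if $m=P(A_a)>0$ and $\gamma^{-1}(A_a)$ lies in an interval $I$ with $|I|\le1/2$, then
\[G_a-\frac{h^3}6\le-\frac{(m-h)^2(m+2h)}{12}+\frac1{2m}\iint_{I\times I}(\rho^2-\chi^2).\]
\end{lemma}

\begin{proof}
Outside the truncated cells the squared distance to $\alpha$ exceeds $h^2/4$. Hence
\[V_n\ge\frac{h^2}4-\sum_{a\in\alpha}G_a=\frac{h^2}{12}-\sum_{a\in\alpha}\Big(G_a-\frac{h^3}6\Big),\]
which gives $(i)$. Part $(ii)$ follows from $G_a\le P(A_a)h^2/4$. For $(iii)$, let $X=\gamma^{-1}(A_a)$. The centroid minimizes the mean squared distance, so $\int_X\|\gamma-a\|^2\ge\frac1{2m}\iint_{X\times X}\chi^2$. Among subsets of the line of measure $m$ an interval has the least variance, so $\frac1{2m}\iint_{X\times X}\rho^2\ge m^3/12$. It remains to use $\chi\le\rho$ and the identity $mh^2/4-m^3/12-h^3/6=-(m-h)^2(m+2h)/12$.
\end{proof}

\begin{prop}\label{upper}
For every $n\ge1$, we have $\delta_n\lesssim S(6/n)$.
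\end{prop}

\begin{proof}
We may assume that $n\ge4$, because $\delta_n\le1\lesssim\delta_4$ by Lemma~\ref{fourier} and $S$ is increasing. Use the notation of Lemma~\ref{dual}, and let $r$ be the power of $2$ with $3h\le r<6h$. For $a\in\R^d$ write $B_a=B(a,3h/2)$ and
\[b(a):=\sum_{\ell(q)\le r,\ 3q\cap B_a\ne\emptyset}\beta_\Gamma(q)^2\ell(q).\]
We claim that
\begin{equation}\label{local}
J(E)\lesssim b(a)\quad\text{for every nonempty }E\subset\Gamma\cap B_a.
\end{equation}
The cubes with $\ell(q)\le r$ contribute at most $b(a)$. Let $q_0$ be a dyadic cube of side $r$ that meets $E$, so that $E\subset3q_0$. If $\ell(q)>r$, then $\beta_E(q)\le\beta_\Gamma(q_0)r/\ell(q)$, and at most $5^d$ cubes of each such size have $3q\cap E\ne\emptyset$. These cubes contribute $\lesssim\beta_\Gamma(q_0)^2r\le b(a)$, which proves \eqref{local}. By (T2) with $\varepsilon=1/6$, there is consequently a constant $C_1=C_1(d)$ such that
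\begin{equation}\label{mass}
P(B_a)\le\tfrac72h+C_1b(a).
\end{equation}
We split $\alpha^+$ into two parts.

Case~1. The set $\alpha'$ of points $a\in\alpha^+$ with $C_1b(a)<h/2$.

Here $P(B_a)<4h\le1$, so $\Gamma$ is not contained in $B_a$. Consider the components of the intersection of $\Gamma$ with the interior of $B_a$. Each one that meets $B(a,h/2)$ has length at least $2h$, so at most one does. For $u\le h/2$, the set $\Gamma\cap B(a,u)$, if it has more than one point, therefore lies in a Jordan arc $\sigma\subset\Gamma\cap B_a$ with both endpoints in $B(a,u)$. By (T3) and \eqref{local}, $P(B(a,u))\le2u+C_2b(a)$ with $C_2=C_2(d)$. Hence
\[G_a\le\int\Big(\frac{h^2}4-\|x-a\|^2\Big)_+dP=\int_0^{h/2}2u\,P(B(a,u))\,du\le\frac{h^3}6+\frac{C_2}4h^2b(a).\]
Moreover, the truncated cells of all points of $\alpha^+$ within distance $h$ of $a$ lie in $B_a$. By Lemma~\ref{dual}$(ii)$ there are at most five such points. So a set of diameter at most $h$ contains at most five points of $\alpha'$.

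Case~2. The remaining points of $\alpha^+$.

Choose a maximal subset $\alpha''$ of $\alpha^+\setminus\alpha'$ with mutual distances greater than $h$. The truncated cell of each point of $\alpha^+\setminus\alpha'$ lies in $B_a$ for some $a\in\alpha''$, and \eqref{mass} gives $P(B_a)\le8C_1b(a)$ for $a\in\alpha''$. Thus
\[\sum_{a\in\alpha^+\setminus\alpha'}G_a\le\frac{h^2}4\sum_{a\in\alpha''}P(B_a)\le2C_1h^2\sum_{a\in\alpha''}b(a).\]

By Lemma~\ref{dual}$(i)$, the two cases give $\delta_n\lesssim\sum_{a\in\alpha'\cup\alpha''}b(a)$. A given cube $q$ with $\ell(q)\le r$ occurs in $b(a)$ only for $a$ in a set of diameter $\lesssim h$, and such a set contains $\lesssim1$ points of $\alpha'\cup\alpha''$. Therefore $\delta_n\lesssim S(r)\le S(6/n)$.
\end{proof}

Propositions~\ref{lower} and \ref{upper} yield the main theorem.

\begin{theorem}\label{main}
There is a constant $C=C(d)$ such that, for every closed rectifiable Jordan curve of length one in $\R^d$ and every $n\ge1$,
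\[C^{-1}S\Big(\frac1{Cn}\Big)\le1-12n^2V_n\le C\,S\Big(\frac6n\Big).\]
\end{theorem}

Since $J(\Gamma)<\infty$, the right side tends to zero, and we recover the limit of Graf and Luschgy for these curves. Summation over $n$ removes the difference between the two cutoffs.

\begin{theorem}\label{wp}
Let $\Gamma$ be a closed rectifiable Jordan curve of length one in $\R^d$, and let $\nu>0$. Then
\[\sum_{n=1}^\infty n^{\nu-1}\delta_n\asymp\sum_q\beta_\Gamma(q)^2\ell(q)^{1-\nu},\]
with constants depending only on $d$ and $\nu$; both sides may be infinite. In particular, $\sum\delta_n<\infty$ if and only if $\Gamma$ has finite M\"obius energy, and, for $d=2$, if and only if $\Gamma$ is a Weil--Petersson curve.
\end{theorem}

\begin{proof}
For every $x>0$,
\[\sum_nn^{\nu-1}S(x/n)=\sum_q\beta_\Gamma(q)^2\ell(q)\sum_{n\le x/\ell(q)}n^{\nu-1}.\]
The inner sum is comparable to $(x/\ell(q))^\nu$ if $\ell(q)\le x$, and is zero otherwise. By Theorem~\ref{main}, the choice $x=6$ gives the upper bound. The choice $x=1/C$ gives the lower bound, apart from the cubes with $\ell(q)>1/C$. These contribute at most $C^\nu J(\Gamma)$, and $J(\Gamma)\lesssim1\lesssim\delta_1$ by (T1) and Lemma~\ref{fourier}. For the last assertion, take $\nu=1$ and apply (T4).
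\end{proof}

\section{Quantization for a uniform distribution on a curve with corners}\label{sec4}

In this section $\Gamma$ is piecewise $C^2$: finitely many points $s_i$ cut $\T$ into closed arcs on each of which $\gamma$ is $C^2$. Let $\theta_i$ be the angle between $\gamma'(s_i+)$ and $-\gamma'(s_i-)$. We assume that there are no cusps, that is, $0<\theta_i\le\pi$ for all $i$. Since $\theta_i=\pi$ is allowed, we may suppose that there is at least one $s_i$.

\begin{defi}\label{cdef}
For $0<\theta\le\pi$ and an integer $k\ge1$, put $\lambda=\sin(\theta/2)$ and
\[K_k(\theta):=\Big(\lambda^2+\frac{1-\lambda^2}{4k^2}\Big)^{-1/2},\qquad c(\theta):=\max_{k\ge1}\big(K_k(\theta)-k\big).\]
\end{defi}

The maximum exists because $K_k\le1/\lambda$. Also $c(\pi)=0$, and $c(\theta)>0$ for $\theta<\pi$. The following lemma says that a corner is worth exactly $c(\theta)$ additional quantizers.

\begin{lemma}\label{wedge}
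Let $W\subset\R^d$ be the union of two rays from the origin that make an angle $\theta\in(0,\pi]$, and let $h>0$.

$(i)$ For every finite nonempty $\alpha\subset\R^d$,
\[\int_W\max_{a\in\alpha}\Big(\frac{h^2}4-\|z-a\|^2\Big)_+d\HH(z)\le\frac{h^3}6\big(\card(\alpha)+c(\theta)\big).\]

$(ii)$ For each $k\geq1$ there are $k$ points whose distortion error for the measure $\HH$ on $W\cap B(0,K_kh/2)$ is at most $K_kh^3/12$.
\end{lemma}

\begin{proof}
By scaling, take $h=1$. Let $e_1,e_2$ be the unit vectors along the rays. Consider a set made of an interval of length $x$ and midpoint $ue_1$ on the first ray, and an interval of length $y$ and midpoint $ve_2$ on the second, with $m=x+y>0$. Its distortion error about its centroid is
\begin{equation}\label{two}
\frac{x^3+y^3}{12}+\frac{xy}m\|ue_1-ve_2\|^2=\frac{m^3}{12}-\frac{xy}m\Big(\frac{m^2}4-\lambda^2(u+v)^2-(1-\lambda^2)(u-v)^2\Big).
\end{equation}
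The left side of $(i)$ equals $\sum_ag_a$, where $g_a$ is the integral of $1/4-\|z-a\|^2$ over $W\cap A_a$. As $A_a$ is convex, $W\cap A_a$ is a null set or a set of the above form. In the latter case,
\[g_a\le\frac m4-\frac{m^3}{12}+\frac{xy}m\Big(\frac{m^2}4-\lambda^2(u+v)^2\Big).\]
Now $m/4-m^3/12\le1/6$. So if $g_a>1/6$, then $xy>0$ and the last bracket is positive, and $xy/m\le m/4$ gives
\begin{equation}\label{gain}
g_a\le\frac m4-\frac{m^3}{48}-\frac{\lambda^2}4m(u+v)^2.
\end{equation}

Let $k$ be the number of cells with $g_a>1/6$. If $k=0$ there is nothing to prove. These cells meet both rays, and they occur in the same order on both. Indeed, two of them lie in complementary half-spaces, one closed and one open, and the one whose half-space contains the origin comes first on each ray. Number them $1,\dots,k$ starting from the origin, and put $M_j=m_1+\dots+m_j$, $M_0=0$, and $M=M_k$. Then $u_j+v_j\ge M_{j-1}+m_j/2$, so
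\[m_j(u_j+v_j)^2\ge\frac{M_j^3-M_{j-1}^3}3-\frac{m_j^3}{12}.\]
Summing \eqref{gain} and using $\sum m_j^3\ge M^3/k^2$, we obtain
\[\sum_{j=1}^kg_j\le\frac M4-\frac{\lambda^2M^3}{12}-\frac{1-\lambda^2}{48}\sum_{j=1}^km_j^3\le\frac M4-\frac{M^3}{12K_k^2}\le\frac{K_k}6\le\frac{k+c(\theta)}6.\]
Every other cell contributes at most $1/6$, and $(i)$ follows.

For $(ii)$, cut the initial segment of length $K_k/2$ of each ray into $k$ equal intervals, and assign the two $j$th intervals to their common centroid. In \eqref{two} we then have $m=K_k/k$, $x=y$, and $u=v=(2j-1)m/4$. The sum over $j$ is $\lambda^2K_k^3/12+(1-\lambda^2)K_k^3/(48k^2)=K_k/12$.
\end{proof}

We now pass from the wedge to the curve.

\begin{theorem}\label{corner}
Let $\Gamma\subset\R^d$ be a closed piecewise $C^2$ Jordan curve of length $L$ without cusps, and let $c_\Gamma:=\sum_ic(\theta_i)$. Then, as $n\to\infty$,
\[V_n=\frac{L^2}{12(n+c_\Gamma)^2}+O(n^{-4}),\]
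where the implied constant depends on $\Gamma$. Equivalently, $\delta_n=2c_\Gamma/n+O(n^{-2})$.
\end{theorem}

\begin{proof}
Take $L=1$ and $n$ large. Let $W_i$ be the union of the two tangent rays at $\gamma(s_i)$, parametrized by signed arc length as $\omega_i(t)$, so that
\begin{equation}\label{tangent}
\gamma(s_i+t)=\omega_i(t)+O(t^2).
\end{equation}

We first bound $V_n$ from above. Put $\eta=1/(n+c_\Gamma)$, let $k_i$ attain the maximum defining $c(\theta_i)$, and write $K^{(i)}=K_{k_i}(\theta_i)$. By Lemma~\ref{wedge}$(ii)$ and \eqref{tangent}, the parameters within $K^{(i)}\eta/2$ of $s_i$ can be served by $k_i$ points with distortion error at most $K^{(i)}\eta^3/12+O(\eta^4)$. The remaining arcs have lengths $x_j\eta$, where each $x_j$ has order $n$ and
\[\sum_jx_j=n+c_\Gamma-\sum_iK^{(i)}=n-\sum_ik_i.\]
Round $x_j$ to $n_j$ as in \eqref{round}, divide the $j$th arc into $n_j$ equal pieces, and place a point on $\Gamma$ at the middle of each piece. These arcs contribute at most $\eta^3(\sum x_j+O(1/n))/12$. We have used $n$ points, so
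\[V_n\le\frac{\eta^3}{12}(n+c_\Gamma)+O(\eta^4)=\frac{\eta^2}{12}+O(n^{-4}).\]
This means that $\delta_n\ge2c_\Gamma/n-O(n^{-2})$.

For the opposite inequality, use the notation of Lemma~\ref{dual}. Since $\Gamma$ is simple and has no cusps, $\rho\le\Lambda\chi$ for some constant $\Lambda$. So each set $X_a=\gamma^{-1}(A_a)$, $a\in\alpha^+$, has diameter at most $\Lambda h$.

Case~1. $X_a$ is at distance greater than $\Lambda h$ from every $s_i$.

Then $X_a$ lies in an interval $I$ of length $2\Lambda h$ on which $\gamma$ is $C^2$. For $0\le t-s\le1/2$, we have
\begin{equation}\label{chord}
\rho(s,t)^2-\chi(s,t)^2=\frac12\int_s^t\!\!\int_s^t\|\gamma'(u)-\gamma'(v)\|^2\,du\,dv,
\end{equation}
and this is $O(h^4)$ on $I\times I$. Parts $(ii)$ and $(iii)$ of Lemma~\ref{dual} give $G_a-h^3/6=O(h^5)$. The sum over all such $a$ is $O(h^4)$.

Case~2. $X_a$ is at distance at most $\Lambda h$ from some $s_i$.

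Let $\alpha_i$ be the set of these points $a$. The sets $X_a$, $a\in\alpha_i$, are disjoint and lie within $2\Lambda h$ of $s_i$. If $\alpha_i\ne\emptyset$, the function $F(z)=\max_{a\in\alpha_i}(h^2/4-\|z-a\|^2)_+$ is $h$-Lipschitz. By \eqref{tangent} and Lemma~\ref{wedge}$(i)$,
\begin{align*}
\sum_{a\in\alpha_i}G_a&\le\int_{|t|\le2\Lambda h}F(\gamma(s_i+t))\,dt\le\int_{W_i}F\,d\HH+O(h^4)\\
&\le\frac{h^3}6\big(\card(\alpha_i)+c(\theta_i)\big)+O(h^4).
\end{align*}

Lemma~\ref{dual}$(i)$ now gives $\delta_n\le2c_\Gamma/n+O(n^{-2})$, as required.
\end{proof}

\begin{remark}
If $\theta\ge\pi/3$, then $K_k\le2$, so the maximum in Definition~\ref{cdef} is attained at $k=1$. For the regular hexagon of side one we get, for all $n$,
\[V_n=\frac{3}{(n-6+24/\sqrt{13})^2}+O(n^{-4}).\]
When $6$ divides $n$, the main term equals the expression found in \cite{PRRSS}. For the uniform distribution on the boundary of a semicircular disc, $c_\Gamma=2(\sqrt{8/5}-1)$. Sharper corners behave differently. If $\sin(\theta/2)=1/5$, then $K_2-2=\sqrt{10}-2>1>K_1-1$, so one shared quantizer is no longer the best choice. As $\theta\to0$, put $y=2k\lambda$. Then $\lambda(K_k-k)$ approaches $y/\sqrt{1+y^2}-y/2$ uniformly, and maximizing over $y$ gives $c(\theta)\sim(2^{2/3}-1)^{3/2}/\theta$, with the best $k$ asymptotic to $(2^{2/3}-1)^{1/2}/\theta$.
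\end{remark}

\section{Quantization for a uniform distribution on a curve with square integrable curvature}\label{sec5}

By Lemma~\ref{fourier}, the deficit of a closed curve never decays faster than $n^{-2}$. The following theorem identifies the curves that reach this rate.

\begin{theorem}\label{smooth}
Let $\Gamma\subset\R^d$ be a closed rectifiable Jordan curve of length $L$ with periodic arc length parametrization $\gamma$. If $\gamma\in W^{2,2}$, then
\[\lim_{n\to\infty}n^2\delta_n=\frac L{30}\int_0^L\|\gamma''(s)\|^2\,ds.\]
Otherwise $n^2\delta_n\to\infty$.
\end{theorem}

\begin{proof}
Take $L=1$. Since $\varphi(x)\sim2x^2/15$ as $x\to0$, Lemma~\ref{fourier} and Fatou's lemma give
\[\liminf_{n\to\infty}n^2\delta_n\ge\frac1{30}\sum_k4\pi^2k^2w_k.\]
The sum equals $\int\|\gamma''\|^2$ if $\gamma\in W^{2,2}$, and is infinite otherwise.

It remains to bound the upper limit when $\gamma\in W^{2,2}$. Use the notation of Lemma~\ref{dual}; every $o(1)$ below is uniform in $a\in\alpha^+$. As $\gamma$ is injective and $C^1$ with unit speed, $\chi\le h$ implies $\rho\le(1+o(1))h$. So $X_a=\gamma^{-1}(A_a)$ lies in an interval $I_a$ with $|I_a|\le(1+o(1))h$. For $f\in L^2(\T;\R^d)$ and an interval $I$, define the nonnegative quadratic form
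\[D_I(f):=\iint_{I\times I}\Big(\frac12\int_s^t\!\!\int_s^t\Big\|\int_u^vf\Big\|^2du\,dv\Big)ds\,dt.\]
By \eqref{chord}, $D_{I_a}(\gamma'')=\iint_{I_a\times I_a}(\rho^2-\chi^2)$. The Cauchy--Schwarz inequality and direct integration give, respectively,
\begin{equation}\label{form}
D_I(f)\le|I|^5\int_I\|f\|^2,\qquad D_I(f)=\frac{|I|^5}{180}\int_I\|f\|^2\ \text{ if $f$ is constant}.
\end{equation}
In particular $D_{I_a}(\gamma'')=o(h^4)$. Since $G_a>h^3/6$, parts $(ii)$ and $(iii)$ of Lemma~\ref{dual} force $|X_a|=(1+o(1))h$. Hence $|I_a|=(1+o(1))h$ and $\sum_a|I_a\setminus X_a|=o(1)$. The sets $X_a$ are disjoint, so for large $n$ no point lies in three of the intervals $I_a$.

Consider the seminorms $N_n(f):=\big(h^{-5}\sum_{a\in\alpha^+}D_{I_a}(f)\big)^{1/2}$. By \eqref{form}, $N_n(f)\le2\|f\|_{L^2}$ for large $n$. If $f$ is continuous, compare it with a constant on each $I_a$. Then \eqref{form} gives
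\[N_n(f)^2=\frac1{180}\sum_{a\in\alpha^+}\int_{X_a}\|f\|^2+o(1)\le\frac1{180}\int_\T\|f\|^2+o(1).\]
By density, $\limsup N_n(f)^2\le\frac1{180}\int\|f\|^2$ for all $f\in L^2$. Finally, parts $(i)$ and $(iii)$ of Lemma~\ref{dual} give $n^2\delta_n\le(6+o(1))N_n(\gamma'')^2$, and the theorem follows.
\end{proof}

\begin{remark}
For the ellipse $x_1^2+4x_2^2=4$ of \cite{PRRSS}, whose length is $L\approx9.6884$, the theorem gives
\[\lim_{n\to\infty}n^2\delta_n=\frac{2L}{15}\int_0^{2\pi}(4\sin^2t+\cos^2t)^{-5/2}\,dt\approx2.14.\]
For comparison, the value $V_7=0.152179$ reported there corresponds to $49\delta_7\approx2.29$.
\end{remark}

Cusps are covered by Theorem~\ref{main}, but not by the exact asymptotics of Theorem~\ref{corner}. Treating the two sides of a cusp as locally parallel, and pairing intervals as in Lemma~\ref{wedge}$(ii)$, leads to the following statement, which we have not proved.

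\begin{conj}
Let $\Gamma$ be a closed piecewise $C^2$ Jordan curve of length one with exactly one cusp, at $\gamma(0)$, and suppose that $\|\gamma(t)-\gamma(-t)\|\sim\mu t^2$ as $t\to0$, where $\mu>0$. Then
\[\lim_{n\to\infty}\sqrt{\mu n}\ \delta_n=\frac{24}5\big(1-2^{-2/3}\big)^{5/4}.\]
\end{conj}

\begin{thebibliography}{PRRSS}

\bibitem[A]{A} A.D. Ayd\i n, \emph{Asymptotics of the quantization problem on metric measure spaces}, arXiv:2503.18779.

\bibitem[B1]{B1} C.J. Bishop, \emph{The traveling salesman theorem for Jordan curves}, Adv. Math. 404 (2022), 108443.

\bibitem[B2]{B2} C.J. Bishop, \emph{Weil--Petersson curves, $\beta$-numbers, and minimal surfaces}, Ann. of Math. 202 (2025).

\bibitem[GL]{GL} S. Graf and H. Luschgy, \emph{Foundations of quantization for probability distributions}, Lecture Notes in Mathematics 1730, Springer, Berlin, 2000.

\bibitem[GN]{GN} R. Gray and D. Neuhoff, \emph{Quantization}, IEEE Trans. Inform. Theory 44 (1998), 2325--2383.

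\bibitem[HMRT]{HMRT} J. Hansen, I. Marquez, M.K. Roychowdhury, and E. Torres, \emph{Quantization coefficients for uniform distributions on the boundaries of regular polygons}, arXiv:2008.02681.

\bibitem[J]{J} P.W. Jones, \emph{Rectifiable sets and the traveling salesman problem}, Invent. Math. 102 (1990), 1--15.

\bibitem[JV]{JV} K. Jain and V.V. Vazirani, \emph{Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation}, J. ACM 48 (2001), 274--296.

\bibitem[K]{K} J. Krandel, \emph{The traveling salesman theorem for Jordan curves in Hilbert space}, arXiv:2107.07017.

\bibitem[L]{L} G. L\"uk\H{o}, \emph{On the mean length of the chords of a closed curve}, Israel J. Math. 4 (1966), 23--32.

\bibitem[O]{O} K. Okikiolu, \emph{Characterization of subsets of rectifiable curves in $\R^n$}, J. London Math. Soc. 46 (1992), 336--348.

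\bibitem[PRRSS]{PRRSS} G. Pena, H. Rodrigo, M.K. Roychowdhury, J. Sifuentes, and E. Suazo, \emph{Quantization for uniform distributions on hexagonal, semicircular, and elliptical curves}, J. Optim. Theory Appl. 188 (2021), 113--142.

\bibitem[RR]{RR} J. Rosenblatt and M.K. Roychowdhury, \emph{Uniform distributions on curves and quantization}, arXiv:1809.08364.

\bibitem[TT]{TT} L.A. Takhtajan and L.-P. Teo, \emph{Weil--Petersson metric on the universal Teichm\"uller space}, Mem. Amer. Math. Soc. 183 (2006), no.~861.

\end{thebibliography}

\end{document}
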